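# A Sharp Threshold for Dropping Constraints in Min-Max Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the exchange method of Zhang and Wu for minimizing the maximum of $\ell$ smooth strongly convex functions, subject to infinitely many smooth convex constraints with a Slater point. We let the method keep the constraints that had a positive multiplier in one of the last $m$ subproblems, so that $m=1$ is the original method. Consider runs in which the positive multipliers are bounded away from zero and at least $r$ objective multipliers are positive. If $m+r\ge\ell$, such a run has $O(1/\rho)$ iterations at tolerance $\rho$, and $O(\log(1/\rho))$ when a most violated constraint is always added. If $m+r<\ell$, the two worst cases are $\Theta(1/\rho^2)$ and $\Theta(1/\rho)$, already with $\ell$ variables, quadratic pieces, and affine constraints. The lower bound of order $1/\rho$ holds for every way of selecting violated constraints, including multiple exchange. These worst-case instances depend on $\rho$. For each integer $p\ge2$, one fixed polynomial instance makes the most violated rule take order $\rho^{-1+1/p}$ iterations.

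**KEYWORDS** Constraint dropping; exchange method; lower bound; min-max problem; semi-infinite programming

**MATHEMATICS SUBJECT CLASSIFICATION** 90C34; 90C47; 90C60; 65K05

## 1. Introduction

This article concerns the number of iterations that exchange methods need for the problem

$$(P)\qquad \min_{x\in\mathbb R^n}\ f(x):=\max\{f_1(x),\dots,f_\ell(x)\}\quad\text{s.t.}\quad g(x,\omega)\le0,\ \ \forall\omega\in\Omega .$$

We call the $f_i$ the *pieces* of the objective. The data satisfy the following conditions, with positive constants $\mu,L,\eta,D,M$.

**Assumption 1.1.**

(a) $\Omega$ is a nonempty compact subset of a Euclidean space, and $g$ and $\nabla_xg$ are continuous.

(b) Each $f_i$ is $\mu$-strongly convex, each $g(\cdot,\omega)$ is convex, and all these functions have $L$-Lipschitz gradients.

(c) Some $\hat x$ satisfies $g(\hat x,\omega)\le-\eta$ for all $\omega$, and $f(\hat x)-\min_{\mathbb R^n}f\le D$.

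(d) $\|\nabla_xg(x,\omega)\|\le M$ whenever $f(x)\le f(\hat x)$.

Cutting-plane methods that discard inactive constraints go back at least to Topkis [10]. Building on [12], Zhang and Wu [11] proposed such a method for (P). It keeps all $\ell$ pieces, adds any constraint violated by more than $\rho$, and drops every constraint whose multiplier is zero. They proved finite termination for bounded iterates and strictly convex pieces. They also proved it under a regularity assumption, whose main requirements are that the positive multipliers stay away from zero and that the corresponding objective gradients have rank $n$ uniformly. They gave no iteration bound.

For strongly convex objectives and linear constraints, Cerulli et al. [2] obtained an $O(1/k)$ rate when the most violated constraint is added. Oustry and Cerulli [8] proved this rate with inexact separation and with inactive constraints dropped, which gives $O(1/\rho)$ iterations. Their analysis views the method as the dual of a fully corrective Frank–Wolfe method. The matching lower bounds for Frank–Wolfe-type methods in [5, 9] need a dimension that grows with $k$, or is infinite. The fixed-dimensional bound of Canon and Cullum [1] concerns the method without corrective steps, and the exponential example for Wolfe's method [3] concerns growth in the dimension. Linear rates are known under nondegeneracy conditions [4], and for polyhedral problems with constants that depend on the polytope [14].

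We show that, when the positive multipliers stay away from zero, the worst case is decided by a count of pieces. Let the method keep the constraints with a positive multiplier in one of the last $m$ subproblems, and let at least $r$ pieces have positive multipliers at each iterate.

- If $m+r\ge\ell$, there are $O(1/\rho)$ iterations, and $O(\log(1/\rho))$ with the most violated rule. No rank condition is needed, and the constants do not depend on $n$ or on the geometry of $\Omega$ (Theorem 3.2).
- If $m+r<\ell$, the general bounds $O(1/\rho^2)$ and $O(1/\rho)$ are attained with $n=\ell$, on instances that depend on $\rho$. The second is attained on an instance where only one constraint is eligible to enter at each iteration, so no selection rule can do better (Theorems 4.1 and 4.3).
- If $m+r<\ell$, then for each $p\ge2$ the most violated rule takes order $\rho^{-1+1/p}$ iterations on a fixed polynomial instance with a strongly unique solution (Theorem 4.2).

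For the original method ($m=r=1$), the change occurs between two and three pieces, and the $O(1/\rho)$ bound is sharp with three variables. The rank condition of [11] also gives the fast bounds, but rank $n-1$ does not when $n\ge3$ (Theorem 4.4). Without the lower bound on the multipliers, two pieces already allow the slow behavior (Theorem 4.5).

Section 2 describes the method. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 contains some final remarks.

## 2. Algorithm description

For a finite set $B\subset\Omega$, let $P[B]$ be problem (P) with $\Omega$ replaced by $B$. It has a unique solution. By the Slater condition, a feasible point $x$ is that solution if and only if there are multipliers $\lambda_i\ge0$ and $\nu(\omega)\ge0$ with

$$\begin{gathered}\sum_i\lambda_i=1,\qquad \sum_i\lambda_i\nabla f_i(x)+\sum_{\omega\in B}\nu(\omega)\nabla_xg(x,\omega)=0,\\ \lambda_i\,(f(x)-f_i(x))=0\ \ (1\le i\le\ell),\qquad \nu(\omega)g(x,\omega)=0\ \ (\omega\in B).\end{gathered}\tag{1}$$

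For the multipliers $\lambda^k,\nu^k$ at an iterate $x^k$, put $I_k:=\{i:\lambda_i^k>0\}$ and $S_k:=\{\omega:\nu^k(\omega)>0\}$.

**Algorithm 2.1** (Exchange method with delay $m\ge1$).

**Step 0.** Given $\rho>0$ and a finite set $\Omega_0\subset\Omega$, solve $P[\Omega_0]$ for $x^0,\lambda^0,\nu^0$. Set $k:=0$.

**Step 1.** Select $\omega^k_{new}\in\Omega$ with $g(x^k,\omega^k_{new})>\rho$, or stop if there is none. Set $\bar\Omega_{k+1}:=\Omega_k\cup\{\omega^k_{new}\}$.

**Step 2.** Solve $P[\bar\Omega_{k+1}]$ for $x^{k+1},\lambda^{k+1},\nu^{k+1}$.

**Step 3.** Let $\Omega_{k+1}$ be the union of the sets $S_a$ with $\max\{0,k+2-m\}\le a\le k+1$. Increase $k$ by one and return to Step 1.

We make three remarks.

(a) For $m=1$ this is Algorithm 2.1 of [11], where the subproblems are written in epigraph form. We regard $\Omega_0$ as part of the instance.

(b) A *run of length $N$* consists of the iterates $x^0,\dots,x^N$ of an execution, whether or not the method stops at $x^N$. The run is *greedy* if every $\omega^k_{new}$ attains $G(x^k):=\max_\omega g(x^k,\omega)$.

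(c) A run is *$(r,\sigma)$-regular*, where $r\ge1$ and $0<\sigma\le1$, if at each iterate $|I_k|\ge r$ and all positive entries of $\lambda^k$ and $\nu^k$ are at least $\sigma$. For $r=1$ these are the lower bounds on the multipliers in [11, Assumption 3.1(a), (b)], imposed from the first iterate.

Let $v^*$ be the optimal value of (P), and let $\Lambda:=D/\eta$. We write

$$v_k:=f(x^k),\quad \Delta_k:=v_{k+1}-v_k,\quad d^k:=x^{k+1}-x^k,\quad \theta_i^k:=v_k-f_i(x^k),\quad \gamma_k:=g(x^k,\omega^k_{new}),$$

$$\Psi_k(x):=\sum_i\lambda_i^kf_i(x)+\sum_{\omega\in S_k}\nu^k(\omega)g(x,\omega)-v_k .$$

By these definitions, any two iterates satisfy

$$v_k-v_a=\Psi_a(x^k)+\sum_i\lambda_i^a\theta_i^k-\sum_{\omega\in S_a}\nu^a(\omega)g(x^k,\omega).\tag{2}$$

The cases $k=a\pm1$ are the two identities of [11, Theorem 2.3]. The term containing $\theta$ vanishes when $\ell=1$, and it is the source of the threshold.

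**Lemma 2.1.** *Every run has the following properties.*

(a) *$v_k\le v^*\le f(\hat x)$ and $\sum_\omega\nu^k(\omega)\le\Lambda$. For all $x$,*
$$\tfrac{\mu}{2}\|x-x^k\|^2\le\Psi_k(x)\le\tfrac{L(1+\Lambda)}2\|x-x^k\|^2 .$$

(b) *If $0\le k-a\le m$, then $g(x^k,\omega)\le0$ on $S_a$. Thus every summand on the right of (2), taken with its sign, is nonnegative.*

(c) *$\Delta_k\ge\frac\mu2\|d^k\|^2$, $M\|d^k\|\ge\gamma_k$, and $\nu^{k+1}(\omega^k_{new})>0$.*

(d) *If $G(x^k)>0$, then $v^*-v_k\le\Lambda G(x^k)$.*

*Proof.* Each subproblem relaxes (P), so $v_k\le v^*\le f(\hat x)$. By (1), both $\Psi_k$ and its gradient vanish at $x^k$. Strong convexity gives the lower bound on $\Psi_k$. Hence $0\le\Psi_k(\hat x)\le D-\eta\sum_\omega\nu^k(\omega)$. This bounds the multipliers, and the upper bound on $\Psi_k$ follows.

Part (b) is clear for $k=a$. Otherwise it follows from $S_a\subset\Omega_{k-1}$.

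The first inequality in (c) follows from (2), (a), and (b). By convexity,
$$\gamma_k\le g(x^k,\omega^k_{new})-g(x^{k+1},\omega^k_{new})\le M\|d^k\|.$$
If $\nu^{k+1}(\omega^k_{new})=0$, then both $x^k$ and $x^{k+1}$ solve $P[\Omega_k]$ by (1). This is impossible because $d^k\ne0$.

For (d), put $s:=G(x^k)/(G(x^k)+\eta)$. The point $(1-s)x^k+s\hat x$ is feasible for (P), so $v^*\le v_k+sD$. □

## 3. Iteration complexity analysis

We first record the bounds that need no regularity. They are the benchmarks for Section 4, and we do not claim them as new. For linear constraints, the greedy bound is essentially [8, Theorem 6].

**Theorem 3.1.** *Let $c_0:=\mu/(2M^2)$. Every run has length $N\le D/(c_0\rho^2)$. Every greedy run has length $N\le2\Lambda/(c_0\rho)+1$.*

*Proof.* Lemma 2.1(c) gives $\Delta_k\ge c_0\gamma_k^2>c_0\rho^2$, which proves the first bound.

Put $e_k:=v^*-v_k$. In a greedy run, Lemma 2.1(d) gives $e_{k+1}\le e_k-c_0e_k^2/\Lambda^2$. Taking reciprocals yields $e_k\le\Lambda^2/(c_0k)$ for $k\ge1$. If $N$ exceeds $k:=\lceil\Lambda/(c_0\rho)\rceil$, then $N-k\le e_k/(c_0\rho^2)\le\Lambda/(c_0\rho)$. □

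As in [11], let $A^k$ be the matrix with rows $\nabla f_i(x^k)^T$, $i\in I_k$.

**Theorem 3.2.** *Consider an $(r,\sigma)$-regular run of length $N$, and suppose that either*

(i) *$m+r\ge\ell$, or*

(ii) *the smallest eigenvalue of $(A^k)^TA^k$ is at least $\sigma$ for all $k$.*

*Then $N\le Cm(1+1/\rho)$. If the run is greedy, then $N\le Cm\log(2+1/\rho)$. The constant $C$ depends only on $\mu,L,\eta,D,M$, and $\sigma$.*

*Proof.* Let $k\ge m$ and $k+m<N$. We first show that

$$E:=v_{k+m+1}-v_{k-m+1}\ \ge\ c_1\min_{k\le a\le k+m}\gamma_a,\tag{3}$$

where $c_1>0$ depends only on the listed constants.

Suppose that (i) holds, and let $k\le a\le k+m$. Each $\omega\in\Omega_a$ lies in some $S_b$ with $a-m+1\le b\le a$. By (2) and Lemma 2.1(b),
$$\sigma|g(x^a,\omega)|\le v_a-v_b\le E.$$
Lemma 2.1 and regularity also give $\nu^{a+1}(\omega^a_{new})\ge\sigma$ and $\Psi_{a+1}(x^a)\le L(1+\Lambda)E/\mu$. Applying (2) with the multipliers of iterate $a+1$ at the point $x^a$, we obtain

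$$\sum_i\lambda_i^{a+1}\theta_i^a=\sum_{\omega\in S_{a+1}}\nu^{a+1}(\omega)g(x^a,\omega)-\Psi_{a+1}(x^a)-\Delta_a\ \ge\ \sigma\gamma_a-C_1E,\tag{4}$$

where $C_1:=\Lambda/\sigma+L(1+\Lambda)/\mu+1$.

Assume that (3) fails for $c_1:=\sigma/(C_1+1/\sigma)$. Then the right side of (4) exceeds $E/\sigma$. Hence, for each $a=k,\dots,k+m$, some $i_a\in I_{a+1}$ has $\theta^a_{i_a}>E/\sigma$.

On the other hand, if $k\le b\le a$ and $i\in I_b$, then (2) and Lemma 2.1(b) give $\sigma\theta_i^a\le v_a-v_b\le E$. Therefore
$$i_a\notin I_k\cup\dots\cup I_a.$$
The $m+1$ indices $i_k,\dots,i_{k+m}$ are thus distinct and lie outside $I_k$. This gives $\ell\ge r+m+1$, contrary to (i).

Suppose next that (ii) holds. Put $D_i:=f_i(x^{k+1})-f_i(x^k)-\nabla f_i(x^k)^Td^k\ge0$. By (1) and the convexity of $g$, we have $\Psi_k(x^{k+1})\ge\sum_i\lambda_i^kD_i$. So (2) gives $0\le\theta_i^{k+1}+D_i\le\Delta_k/\sigma$ for $i\in I_k$. For these $i$,
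$$|\nabla f_i(x^k)^Td^k|=|\Delta_k-\theta_i^{k+1}-D_i|\le\Delta_k/\sigma.$$
Since $|I_k|\le1/\sigma$, it follows that $\sigma\|d^k\|^2\le\|A^kd^k\|^2\le\Delta_k^2/\sigma^3$. Hence $\Delta_k\ge\sigma^2\gamma_k/M$, and (3) holds with $c_1=\sigma^2/M$.

Finally, let $K$ be the number of integers $j\ge1$ with $2jm<N$, so that $N\le2m(K+1)$. We may assume $K\ge1$. Apply (3) with $k=(2j-1)m$ for $j=1,\dots,K$. Summation gives $Kc_1\rho\le D$, which is the first bound.

In a greedy run, (3) and Lemma 2.1(d) give $e_{2(j-1)m+1}\ge(1+c_1/\Lambda)e_{2jm+1}$. Also, $e_{2(K-1)m+1}\ge c_1\rho$ by (3). Thus $(1+c_1/\Lambda)^{K-1}c_1\rho\le D$, which is the second bound. □

A count of smooth pieces also underlies the linear convergence results for bundle methods of Zhang and Sra [13]; see also [6]. There, the stored cuts approximate the piecewise smooth function itself. Here the pieces are represented exactly, and their number controls how long constraints from a separate, infinite family must be stored.

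## 4. Worst-case examples

Table 1 summarizes Section 3 and Theorems 4.1 and 4.3.

**Table 1.** Worst-case length of an $(r,\sigma)$-regular run as $\rho\to0$.

| | Arbitrary selection | Greedy selection |
|---|---|---|
| $m+r\ge\ell$, any $n$ | $O(1/\rho)$ | $O(\log(1/\rho))$ |
| $m+r<\ell$, $n=\ell$ | $\Theta(1/\rho^2)$ | $\Theta(1/\rho)$ |

All examples have affine constraints and quadratic pieces with identity Hessian. An example may depend on $\rho$, but it satisfies Assumption 1.1 with constants independent of $\rho$.

Fix $m,r\ge1$ and $\ell\ge m+r+1$. Let $n=\ell$, and identify $\mathbb R^n$ isometrically with $\mathbb R\times V$, where $V:=\{y\in\mathbb R^\ell:\sum_iy_i=0\}$. Let $u_i$ be the projection of the $i$th unit vector onto $V$, so that $u_i^Tu_j=\delta_{ij}-1/\ell$. For $x=(t,y)$, put

$$f_i(x):=\tfrac12\|x\|^2+y_i,\qquad \nabla f_i(x)=(t,\,y+u_i).\tag{5}$$

Minimizing $f$ amounts to minimizing the largest distance to the vertices $(0,-u_i)$ of a regular simplex.

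Define $z(t,\varepsilon,j):=(t,-\varepsilon u_j)$. If $\varepsilon>0$, all pieces except $f_j$ are active at this point. Put $q:=\ell-r+1\ge m+2$. For $i\le q$, let $\pi^i$ be the uniform probability vector on the $r$ indices $i,q+1,\dots,\ell$. For distinct $i,j\le q$ and $z=z(t,\varepsilon,j)$, define

$$h_{z,i}(x):=\Big(\sum_a\pi^i_a\nabla f_a(z)\Big)^T(z-x).$$

**Lemma 4.1.** *Let $z=z(t,\varepsilon,j)$, where $t>0$, and let $i,j\le q$ be distinct.*

(a) *Let $\varepsilon>0$. Suppose that one constraint of $P[B]$ is $wh_{z,i}\le0$ with $w>0$, and that all others hold strictly at $z$. Then $z$ solves $P[B]$. The multipliers are unique: $\lambda=\pi^i$, and $\nu$ equals $1/w$ on this constraint and zero on the others.*

(b) *If $z'=z(t',\varepsilon',j')$ with $j'\le q$, then*

$$h_{z,i}(z')=t(t-t')+\frac{(1-\varepsilon)(\varepsilon-\varepsilon')}{\ell}+\varepsilon^2+\frac{\varepsilon'}r\delta_{ij'}-\varepsilon\varepsilon'\delta_{jj'}.\tag{6}$$

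*Proof.* The stated multipliers satisfy (1). The gradients $\nabla f_a(z)$ are linearly independent, because $t>0$ and the $u_a$ are affinely independent. So (1) forces $\lambda=\nu w\pi^i$, and summing the entries gives $\nu w=1$.

For (b), expand
$$h_{z,i}(z')=t(t-t')+\Big(\sum_a\pi_a^iu_a-\varepsilon u_j\Big)^T(\varepsilon'u_{j'}-\varepsilon u_j).\qquad\square$$

In Problems 1–3, the parameters $t$ and the weights $w$ stay in fixed compact subsets of $(0,\infty)$, and $\varepsilon$ is small. Since $h_{z,i}(\hat t,0)=t(t-\hat t)+O(\varepsilon)$, a fixed point $\hat x=(\hat t,0)$ with $\hat t$ large gives Assumption 1.1 with uniform constants.

These three problems share one mechanism. At each iterate one piece is inactive by $\varepsilon$. The entering constraint is attached to that piece and is violated by order $\varepsilon$. Adding it makes a different piece inactive and raises the objective only by order $\varepsilon^2$.

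### Problem 1: a run with no choices

A *storage rule of size $m$* is any deterministic replacement for Step 3 that retains at most $m$ members of $\bar\Omega_{k+1}$. It may use $f$, $\rho$, and the whole history of the run, but no constraint that has not yet entered.

**Theorem 4.1.** *Let $m+r<\ell$, and use either Step 3 or a storage rule of size $m$. For every sufficiently small $\rho$, there is an instance with objective (5), $\Omega=\{0,\dots,N\}$, and $\Omega_0=\{0\}$, where*
$$N\ge\Big(\frac1r-\frac1\ell\Big)\frac1{24\rho}-1,$$
*with the following property. At each iterate $x^k$ with $k<N$, exactly one constraint is violated by more than $\rho$. Every single or multiple selection rule therefore produces the same run. This run stops at $x^N$ and is $(r,1/r)$-regular.*

*Proof.* Put
$$R_0:=\frac{\ell/r-1+\rho}{\sqrt\ell},\qquad \tau:=\frac{4\rho^2}{R_0^2},\qquad \alpha:=1-\tau-\tau^2,\qquad \beta:=1+\tau.$$
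Take $\rho$ so small that $\tau\le1/4$, $\rho\le R_0$, and $2r\rho\le1$. Define
$$U_k:=3R_0\alpha^{-k},\quad W_k:=R_0\beta^{-k},\quad t_k:=\frac{U_k+W_k}2,\quad R_k:=\frac{U_k-W_k}2,\quad \varepsilon_k:=\rho+\sqrt\ell\,(R_k-R_0).$$
The sequence $\varepsilon_k$ increases from $\rho$ to infinity. Let $N$ be the last index with $\varepsilon_N\le2\rho$.

For $k\le N$ we have $R_k\le2R_0$ and $W_k\le R_0$, so $3R_0\le U_k\le5R_0$. Moreover, $\tau\le1/\alpha-1\le2\tau$ and $0<1-1/\beta\le\tau$. Hence
$$R_{k+1}-R_k\le6R_0\tau,\qquad t_{k+1}-t_k\ge R_0\tau,\qquad 2R_0\le t_k\le3R_0 .$$
The first inequality gives $\rho<6\sqrt\ell\,(N+1)R_0\tau$, which implies the bound on $N$. The other two give

$$t_a(t_k-t_a)\ge8\rho^2>\varepsilon_a^2\qquad(0\le a<k\le N).\tag{7}$$

Let $j_{-1},j_0,\dots,j_N$ be any sequence in $\{1,\dots,q\}$ whose consecutive terms differ. Set
$$z^k:=z(t_k,\varepsilon_k,j_k),\qquad w_k:=\frac{\rho}{\varepsilon_k^2+\varepsilon_k/r}\in[r/4,\,r],\qquad g(\cdot,k):=w_kh_{z^k,j_{k-1}}.$$
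We claim that

$$g(z^a,k)>\rho\iff k=a+1.\tag{8}$$

Since $\sqrt\ell R_k=\ell/r-1+\varepsilon_k$, formula (6) gives
$$\begin{aligned}h_{z^k,j_{k-1}}(z^a)&\le\varepsilon_k^2+\varepsilon_k/r+t_k(t_k-t_a)-R_k(R_k-R_a)\\&=\rho/w_k+\tfrac12U_kW_k\,\psi(k-a),\end{aligned}$$
where $\psi(s):=2-\alpha^s-\beta^s$. Equality holds when $a=k-1$. The function $\psi$ is concave, and
$$\psi(0)=0,\qquad\psi(1)=\tau^2>0,\qquad\psi(2)=-2\tau^3-\tau^4<0.$$
Thus $1$ is the only integer at which $\psi$ is positive. This proves (8).

We now choose the $j_k$ against the dropping rule, in the manner of a resisting oracle [7]. Start with $j_{-1}=1$ and $j_0=2$. Lemma 4.1(a) gives $x^0=z^0$ and $S_0=\{0\}$.

Suppose that $k<N$ and that constraints $0,\dots,k$ have entered in order, with $x^a=z^a$ and $S_a=\{a\}$ for $a\le k$. This history determines $\Omega_k$, and $|\Omega_k|\le m$ under either kind of rule. Since $q\ge m+2$, we can choose
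$$j_{k+1}\in\{1,\dots,q\}\setminus\big(\{j_k\}\cup\{j_{a-1}:a\in\Omega_k\}\big).$$
For $a\in\Omega_k$, (6) and (7) give
$$h_{z^a,j_{a-1}}(z^{k+1})\le t_a(t_a-t_{k+1})+\varepsilon_a^2<0.$$
By Lemma 4.1(a), adding constraint $k+1$ yields $x^{k+1}=z^{k+1}$ and $S_{k+1}=\{k+1\}$.

On the completed instance, (8) forces exactly this order of entry, and the method stops at $z^N$. The positive multipliers are $1/r$ and $1/w_k\ge1/r$. □

For the method of [11], with three variables and three pieces, this gives at least $1/(36\rho)-1$ iterations however Step 1 is implemented.

### Problem 2: one polynomial instance for all tolerances

Problem 1 is tuned to $\rho$, and its violations exceed $\rho$ only slightly. The next example does not depend on $\rho$. In Problems 2 and 3, indices in $\{1,\dots,q\}$ are read modulo $q$.

**Theorem 4.2.** *Let $m+r<\ell$, and let $p\ge2$ be an integer. There is an instance with objective (5), $\Omega=\{1,\dots,q\}\times[0,s_0]$, and $g(x,(i,s))$ polynomial in $s$, with the following properties.*

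(a) *The solution $x^*$ is strongly unique: for some $c>0$, every feasible $x$ satisfies $f(x)-f(x^*)\ge c\|x-x^*\|$.*

(b) *Every greedy run is $(r,1/(2r))$-regular. As $\rho\to0$, the number of greedy iterations until termination is*
$$\frac{1+o(1)}{2r^2(p-1)}\,\rho^{-1+1/p}.$$

*Proof.* Put $b:=(\ell-1)/\ell^2$ and
$$\varphi(s):=\frac{s^{p+1}}{p+1},\qquad \varepsilon(s):=r\big(s^p+s^{p+1}-pr^2(4-b)s^{2p-1}\big),\qquad t(s):=1-\frac{\varepsilon(s)}\ell-\varphi(s).$$
Define
$$z_i(s):=z(t(s),\varepsilon(s),i+1),\qquad g(\cdot,(i,s)):=(1+s)h_{z_i(s),i},\qquad \Omega_0:=\{(q,s_0)\}.$$
Here $s_0>0$ is sufficiently small. Its size and all implied constants depend only on $\ell$ and $p$.

By (6),

$$h_{z_i(s),i}(z_k(s'))=\varphi(s')-\varphi(s)+Q(s,s')+\frac{\varepsilon(s')}r\delta_{i,k+1}-\varepsilon(s)\varepsilon(s')\delta_{ik},\tag{9}$$

where $Q$ is the polynomial
$$Q(s,s'):=(t(s)-1)(\varphi(s')-\varphi(s))+\frac{(1-\varepsilon(s)-t(s))(\varepsilon(s)-\varepsilon(s'))}\ell+\varepsilon(s)^2 .$$
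It equals $r^2\big((1-b)s^{2p}+bs^ps'^p\big)$ plus terms of total degree greater than $2p$.

We first find the greedy choice at $z_k(s')$, where $0<s'\le s_0$. By (9), it has $i=k+1$, and its parameter $s$ maximizes
$$\Phi(s):=(1+s)\big(\chi(s')-\varphi(s)+Q(s,s')\big),\qquad \chi:=\varphi+\varepsilon/r .$$
Differentiation gives

$$\frac{d\Phi}{ds}=\chi(s')-\chi(s)-pr^2s^{p-1}\big((2+b)s^p-bs'^p\big)+O(\max\{s,s'\}^{2p}).\tag{10}$$

Since $d\chi/ds=ps^{p-1}(1+O(s))$, the function $\chi$ is increasing. Hence (10) is positive at $s=0$ and negative for $s\ge s'$. Every maximizer is therefore a zero of (10) in $(0,s')$.

At such a zero,
$$\tfrac12s'^{p-1}(s'-s)\le\chi(s')-\chi(s)=O(s'^{2p-1}),$$
so $s'-s=O(s'^p)$. Substituting this into (10) and into $\Phi$ gives

$$s'-s=2r^2s'^p(1+O(s')),\qquad G(z_k(s'))=s'^p(1+O(s')).\tag{11}$$

We next show by induction that $x^k=z_k(s_k)$ and $S_k=\{(k,s_k)\}$, where consecutive parameters satisfy (11). For $k=0$ this is Lemma 4.1(a). If it holds up to $k-1$, the greedy choice at $x^{k-1}$ has the form $(k,s_k)$. The retained constraints are $(a,s_a)$ with $a\ge0$ and $1\le k-a\le m$. For these, $2\le k+1-a<q$, so both Kronecker terms in (9) vanish. By (11),
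$$h_{z_a(s_a),a}(z_k(s_k))=r^2s_a^{2p}\big(1-2(k-a)+O(s_a)\big)<0.$$
Lemma 4.1(a) completes the induction. The positive multipliers are $1/r$ and $1/(1+s_k)\ge1/2$.

If the stopping test is ignored, (11) gives $s_{k+1}^{1-p}-s_k^{1-p}=2r^2(p-1)(1+O(s_k))$. Consequently $s_k\to0$ and
$$0<G(x^k)\sim\big(2r^2(p-1)k\big)^{-p/(p-1)},$$
uniformly over the choices of maximizers. This proves (b).

The iterates converge to $x^*:=(1,0)$, which is therefore feasible. For $x=(t,y)$, put $\xi_i:=t-1+y_i$. The map $x-x^*\mapsto\xi$ is a linear isomorphism, and $f(x)-f(x^*)\ge\max_i\xi_i$. The constraints with $s=0$ state that $\xi_i+\sum_{a>q}\xi_a\ge0$ for all $i\le q$. They imply $\max_i\xi_i\ge\|\xi\|_\infty/r$, which proves (a). □

### Problem 3: arbitrary selection and the rank condition

Put $\varepsilon:=2r\rho$, $\tau:=2\varepsilon^2$, and $t_k:=1+k\tau$. Let $T\subset[1,2]$ be a closed interval with left endpoint $1$, and let $w:T\to[0.9,1]$ be continuous. Define
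$$\Omega:=\{1,\dots,q\}\times T,\qquad g(\cdot,(i,t)):=w(t)h_{z(t,\varepsilon,i+1),i},\qquad\Omega_0:=\{(q,1)\}.$$

**Theorem 4.3.** *Let $m+r<\ell$. For sufficiently small $\rho$, this instance has an $(r,1/r)$-regular run of length $\lfloor|T|/\tau\rfloor$. For $T=[1,2]$, the length is $\lfloor1/(8r^2\rho^2)\rfloor$.*

*Proof.* At $z^k:=z(t_k,\varepsilon,k+1)$, formula (6) reads

$$g(z^k,(i,t))=w(t)\Big(t(t-t_k)+\varepsilon^2(1-\delta_{ik})+\frac\varepsilon r\delta_{i,k+1}\Big).\tag{12}$$

As long as $t_{k+1}\in T$, the constraint $(k+1,t_{k+1})$ is violated at $z^k$ by more than $0.9\varepsilon/r>\rho$. We select it in Step 1.

If $1\le k-a\le m$, the constraint $(a,t_a)$ holds strictly at $z^k$, because $t_a(t_a-t_k)+\varepsilon^2<0$. By induction, Lemma 4.1(a) gives $x^k=z^k$ and $S_k=\{(k,t_k)\}$. The positive multipliers are $1/r$ and $1/w(t_k)\ge1$. □

On a short interval, a suitable weight makes this run greedy.

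**Lemma 4.2.** *Let $\Gamma(\varepsilon,t,t')$ be $C^2$ near $(0,1,1)$, with first-order Taylor polynomial $\kappa\varepsilon+t-t'$ at that point. Let $0<\kappa_0\le\kappa/100$, $T:=[1,1+\kappa_0\varepsilon]$, and $0\le\tau\le\kappa_0\varepsilon$. For sufficiently small $\varepsilon>0$, there is a continuous $w:T\to[0.9,1]$ with the following property. Whenever $t',t'+\tau\in T$, the unique maximizer of $w(t)\Gamma(\varepsilon,t,t')$ over $t\in T$ is $t'+\tau$.*

*Proof.* For $|t-1|,|t'-1|\le\kappa_0\varepsilon$, we have $\kappa\varepsilon/2\le\Gamma\le2\kappa\varepsilon$, $\Gamma_t=1+O(\varepsilon)$, and $\Gamma_{t'}=-1+O(\varepsilon)$. So $\phi(t,t'):=\Gamma_t/\Gamma$ lies in $(0,4/(\kappa\varepsilon)]$. It increases strictly with $t'$, since
$$\Gamma^2\phi_{t'}=\Gamma\Gamma_{tt'}-\Gamma_t\Gamma_{t'}=1+O(\varepsilon).$$
Put $w(t):=\exp\big(-\int_1^t\phi(s,s-\tau)\,ds\big)$, which lies in $[e^{-0.04},1]$. The derivative of $\log(w\Gamma)$ in $t$ is $\phi(t,t')-\phi(t,t-\tau)$. It has the sign of $t'+\tau-t$. □

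We can now show that condition (ii) of Theorem 3.2, which is [11, Assumption 3.1(c)], cannot be weakened by one unit of rank.

**Theorem 4.4.** *Let $n\ge3$, $\ell=n+1$, and $m=1$. There are $c,\sigma>0$, depending only on $n$, such that for every sufficiently small $\rho$, one instance has a run of length at least $c/\rho^2$ and another has a greedy run of length at least $c/\rho$. Both runs are $(n-1,\sigma)$-regular, and at every iterate $n-1$ eigenvalues of $(A^k)^TA^k$ are at least $\sigma$.*

*Proof.* We modify Problem 3, taking $q=3$, $r=n-1$, and $\varepsilon=2r\rho$. To the $n$ pieces (5) on $\mathbb R^n$, add
$$f_0(x):=\tfrac12\|x\|^2+\varepsilon/n.$$
This piece is active at every $z(t,\varepsilon,j)$. Put $u_0:=0$, and let $\pi^i$ be uniform on the $r$ indices $0,i,4,\dots,n$.

For $j,j'\le3$ we have $(\sum_a\pi_a^iu_a)^T(u_{j'}-u_j)=\pi^i_{j'}-\pi^i_j$, so (12) is unchanged. The vectors $u_a$ with $0\le a\le n$ and $a\ne j$ are affinely independent. Hence the corresponding gradients at $z(t,\varepsilon,j)$ are linearly independent for all $(t,\varepsilon)\in[1,2]\times[0,1]$. Lemma 4.1(a) and the proof of Theorem 4.3 therefore still apply. By compactness, the $n-1$ singular values of $A^k$ have a positive lower bound.

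The choice $T=[1,2]$, $w\equiv1$ gives the first run. For the second, take $T$ and $w$ from Lemma 4.2 with
$$\Gamma=t(t-t')+\varepsilon^2+\varepsilon/r,\qquad \kappa_0=1/(100r),\qquad\tau=2\varepsilon^2.$$
By (12), the unique most violated constraint at $z^k$ is $(k+1,t_{k+1})$, as long as $t_{k+1}\in T$. This gives a greedy run of length $\lfloor1/(400r^2\rho)\rfloor$. □

### Problem 4: two pieces and small multipliers

For $\ell=2$, condition (i) of Theorem 3.2 always holds. The last example shows that the lower bound on the constraint multipliers cannot be omitted from that theorem.

**Theorem 4.5.** *Let $n=3$, $\ell=2$, and $m=1$. There is an absolute constant $c>0$ such that for every sufficiently small $\rho$, one instance has a run of length at least $c/\rho^2$ and another has a greedy run of length at least $c/\rho$. In both runs, every $\lambda_i^k$ is $0$ or $1$.*

*Proof.* Let $f_1(x):=\frac12\|x\|^2+x_2$ and $f_2(x):=\frac12\|x\|^2-x_2$. The isometry $Jx:=(x_1,-x_2,-x_3)$ interchanges them. Put $\varepsilon:=3\rho$ and $\tau:=9\varepsilon^2$. For $t\in[1,2]$, define
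$$z_t:=(t,0,-2\varepsilon),\quad a_t:=\nabla f_1(z_t)=(t,1,-2\varepsilon),\quad b_t:=\Big(-\frac{1-2\varepsilon}t,1,1\Big),\quad \tilde z_t:=z_t+\varepsilon b_t .$$
Then $a_t^Tb_t=0$. Let
$$H_t(x):=a_t^T(z_t-x),\qquad K_t(x):=(2a_t+b_t)^T(\tilde z_t-x).$$
Direct evaluation gives the following values, up to $O(\varepsilon^2)$ uniformly in $t$:

$$\begin{array}{c|cccc}&z_t&\tilde z_t&Jz_t&J\tilde z_t\\\hline H_t&0&0&0&2\varepsilon\\K_t&(2+t^{-2})\varepsilon&0&(t^{-2}-2)\varepsilon&4\varepsilon\end{array}\tag{13}$$

Let $T\subset[1,2]$ be a closed interval with left endpoint $1$, and let $w_1,w_2:T\to[0.9,1]$ be continuous. The constraints are $w_1(t)H_t$ and $\frac14w_2(t)K_t$ for $t\in T$, together with their compositions with $J$. The point $(3,0,0)$ is a Slater point with a uniform margin. We omit the weights when naming constraints, and we start from $\Omega_0=\{H_1\}$, so that $x^0=z_1$.

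Suppose that the iterate is $z_t$, that only $H_t$ is retained, and that $t+\tau\in T$. Add $K_t$. Its weighted violation is $\frac14w_2(t)\varepsilon\|b_t\|^2\ge0.45\varepsilon>\rho$. At $\tilde z_t$ both constraints are active, $f_1$ is the only active piece, and
$$\nabla f_1(\tilde z_t)=(1-2\varepsilon)a_t+\varepsilon(2a_t+b_t).$$
So $\tilde z_t$ is the next iterate, and both constraints have positive multipliers. The multiplier of $K_t$ is of order $\rho$.

Now add $H_{t+\tau}\circ J$. By (13), its weighted violation exceeds $1.7\varepsilon>\rho$. At $Jz_{t+\tau}$ we have $H_t=8\varepsilon^2-t\tau<0$, and $K_t<0$ by (13). The new constraint is active there, and its gradient is a negative multiple of $\nabla f_2$. Hence $Jz_{t+\tau}$ is the next iterate, with $\lambda=(0,1)$, and only the new constraint is retained. In both steps, linear independence makes the multipliers unique.

Up to the symmetry $J$, we have returned to the initial state with $t+\tau$ in place of $t$. This gives a run of length $2\lfloor|T|/\tau\rfloor$. The choice $T=[1,2]$, $w_1\equiv w_2\equiv1$ proves the first assertion.

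For the greedy run, take $T=[1,1+\varepsilon/100]$. Let a constraint have parameter $t\in T$ and a point have parameter $t'\in T$. The unweighted value is then the corresponding entry of (13) at $t=1$, plus $t-t'+O(\varepsilon^2)$. This has two consequences for the weighted values:

- At $z_{t'}$, the constraints $K_t$ exceed $0.6\varepsilon$, while all others are below $0.02\varepsilon$.
- At $\tilde z_{t'}$, the constraints $H_t\circ J$ exceed $1.7\varepsilon$, while all others are below $1.1\varepsilon$.

Choose $w_2$ by Lemma 4.2 with $\Gamma=K_t(z_{t'})$, $\kappa=3$, and shift $0$. Choose $w_1$ with $\Gamma=H_t(J\tilde z_{t'})$, $\kappa=2$, and shift $\tau$. Each constraint added above is then the unique most violated one. The run has length $2\lfloor1/(2700\rho)\rfloor$. □

## 5. Concluding remarks

For regular runs on smooth problems with strongly convex pieces, the greedy exchange method is guaranteed a logarithmic iteration count in all dimensions exactly when $m+r\ge\ell$. A delay of $\max\{1,\ell-1\}$ therefore suffices for every regular run, and no shorter delay does. Below the threshold, the order $1/\rho$ cannot be improved by changing the selection of $\rho$-violated constraints, by adding several of them at once, or by using another deterministic storage rule of size $m$.

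As in [11], regularity is a condition on the computed multipliers, and we do not derive it from the data. The lower bounds use prescribed initial sets $\Omega_0$. We have not determined the threshold when $n$ is small compared with $\ell$.
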